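# Evidence-Based Rankings: Two Short Proofs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dwork, Kim, Reingold, Rothblum and Yona (FOCS 2019) showed that meaningful rankings can be learned from binary outcomes. We give simpler proofs of their two principal theorems, at full strength. The first is an Occam's Razor theorem: from a finite class containing a ranking of error $\varepsilon$, one can efficiently select a ranking of error $3\varepsilon+\gamma$. We derive it from one pointwise inequality and the textbook uniform convergence bound, and the sample size improves from order $\gamma^{-5}$ to $\gamma^{-3}$, up to logarithms. The second is the equivalence of reflexive domination-compatibility and reflexive evidence-consistency. We obtain both directions from a single condition on pairs of sets, with matching constants.**

***Index Terms*—ranking; agnostic learning; multi-calibration; algorithmic fairness**

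## I. INTRODUCTION

An institution that orders candidates by their chance of success never observes those chances. Its records say only who succeeded. Dwork, Kim, Reingold, Rothblum and Yona [1] asked what can be guaranteed about a ranking built from such records. They gave one answer in terms of accuracy and one in terms of fairness. In this work, we simplify the proofs of both.

### A. Contributions and Results

**Selecting a Ranking.** Let $p^*(x)$ be the probability that individual $x$ succeeds. A ranking is *$\varepsilon$-adjacent* to $p^*$ if some predictor that respects its order is within $\ell_1$-distance $\varepsilon$ of $p^*$.

**Theorem 1** (Occam's Razor for rankings, informal)**.** *If a finite class $R$ contains an $\varepsilon$-adjacent ranking, then a $(3\varepsilon+\gamma)$-adjacent member of $R$ can be found in polynomial time from $\tilde O(\log|R|/\gamma^3)$ binary outcomes.*

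This is [1, Theorem III.1], with $\gamma^{-3}$ in place of $\gamma^{-5}$. The obstacle is that the $\ell_1$-error of a predictor cannot be estimated from outcomes. It could be, if we knew where the predictor is too high and where it is too low. Among the individuals who receive a given score, a single cut of the good ranking supplies this information, and the total loss over all scores is at most $2\varepsilon$. Trying every cut of every ranking therefore gives an observable substitute for the error, which we minimize.

**Equivalence of the Reflexive Notions.** *Domination-compatibility* forbids placing a group above a more qualified group. *Evidence-consistency* asks for one predictor that respects the ranking and has the right average on every group. In the *reflexive* versions, the groups in a collection $\mathcal C$ are first split according to rank.

**Theorem 2** ([1, Theorem 2])**.** *$(\mathcal C,\alpha)$-reflexive evidence-consistency implies $(\mathcal C,2\alpha)$-reflexive domination-compatibility. Conversely, $(\mathcal C,\alpha)$-reflexive domination-compatibility implies $(\mathcal C,\alpha)$-reflexive evidence-consistency.*

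We show that, on the split groups, domination-compatibility with slack $2\beta$ is *exactly* evidence-consistency with slack $\beta$. For completeness, we also derive the link with multi-calibration [1, Theorem 3].

### B. Discussion

**What Is No Longer Needed.** The original proof of Theorem 1 has four stages:

1. Each ranking is coarsened by greedily merging quantiles. The loss is bounded using medians, with separate cases for heavy and light quantiles [1, Lemma II.11].
2. A calibrated predictor is built on the common refinement of each pair of coarsened rankings.
3. These predictors are compared with two families of median predictors, using [1, Lemma II.14].
4. Conditional means are estimated cell by cell, after discarding small cells and showing that the others receive enough samples.

Our proof has none of these stages. It never modifies a ranking and never estimates a conditional mean. Its one outside ingredient is the Vapnik–Chervonenkis inequality, which takes the place of Hoeffding's inequality in [1]. The algorithm accesses each ranking only by comparing sample points.

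The original proof of Theorem 2 is already fairly short, so the saving there is smaller. We avoid the general comparison of expectations under domination [1, Lemma IV.3 and Theorem IV.6]. We also cover a case that the original argument misses (Example IV.5).

### C. Further Related Work

The closest work is [1], and we know of no other proof of either theorem. The definitions come from that paper, as does the idea that a good ranking exposes the errors of its competitors.

The tools we use have precedents. Testing against the sign of a difference, and the resulting factor of 3, go back to Yatracos's minimum distance estimate [2]; see also [3]. Our loss function is a one-sided form of the swap multi-calibration error of Gopalan, Kim and Reingold [4]. Multi-calibration was introduced in [5], where it is shown to give best-in-class squared error. Collina, Lu, Noarov and Roth [6] bound prediction error by multi-calibration error on a particular family of hard instances, in an inequality related to our Lemma III.2. Our dynamic program is the usual one for segmenting a sequence [7].

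The predictor in Lemma IV.3 is the classical construction for monotone approximation in the uniform norm; see [8] and [9, Section 2]. A similar running minimum is used in [1].

## II. RANKINGS, PREDICTORS AND CUTS

In this section, we recall the model of [1] and state the one result that we use without proof.

*Notation and preliminaries.* Individuals $x$ are drawn from a distribution $\mathcal D$ on a discrete universe $\mathcal X$. The outcome $y\in\{0,1\}$ satisfies $\mathbf E[y\mid x]=p^*(x)$. A *predictor* is a function $p:\mathcal X\to[0,1]$, and $\|p-p'\|_1=\mathbf E|p(x)-p'(x)|$. We write $\hat{\mathbf E}$ for the average over $m$ independent samples.

**Definition II.1** (Rankings and adjacency [1])**.** *A ranking is a function $r:\mathcal X\to[0,1]$ with $\mathbf{Pr}[r(x)<\tau]=\tau$ for each value $\tau$ that it takes. Smaller values are better. The set $\mathcal P(r)$ of consistent predictors consists of those $p$ for which*
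$$r(x)\le r(x')\implies p(x)\ge p(x').$$
*The ranking is $\varepsilon$-adjacent if $\|p-p^*\|_1\le\varepsilon$ for some $p\in\mathcal P(r)$.*

**Definition II.2** (Cut)**.** *A cut of $r$ is a function $t:\mathcal X\to\{-1,+1\}$ with $t(x)\le t(x')$ whenever $r(x)\le r(x')$.*

Two properties are immediate. The cuts of $r$ have at most $m+1$ distinct restrictions to any $m$ points. Also, for $p\in\mathcal P(r)$ and any $v$, the function that equals $+1$ on $\{p\le v\}$ and $-1$ elsewhere is a cut of $r$.

We use the Vapnik–Chervonenkis inequality [10] in its standard form for bounded functions; see [11, Section 3].

**Fact II.3** (Uniform convergence)**.** *Let $F$ be a class of functions from a discrete probability space to $[-1,1]$, with at most $N$ distinct restrictions to any $m$ points. With probability at least $1-\delta$,*
$$\sup_{f\in F}\big|\hat{\mathbf E}f-\mathbf Ef\big|\le5\sqrt{\ln(2N/\delta)/m}.$$

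## III. SELECTING A NEAR-OPTIMAL RANKING

In this section, we prove Theorem 1. We define an observable loss, show that it is within $2\varepsilon$ of the $\ell_1$-error, and minimize it on the sample.

**Theorem III.1** (Formal restatement of Theorem 1)**.** *There are an absolute constant $c$ and an algorithm with the following property. Let $\gamma,\delta\in(0,1)$, and let $R$ be a finite class of rankings with an $\varepsilon$-adjacent member. Given*
$$m\ge c\left(\frac{\ln(2|R|/\gamma)}{\gamma^3}+\frac{\ln(1/\delta)}{\gamma^2}\right)$$
*labeled samples, the algorithm returns a member of $R$ that is $(3\varepsilon+\gamma)$-adjacent with probability at least $1-\delta$. It takes time $\mathrm{poly}(|R|,m)$ and does not need to know $\varepsilon$.*

Let $k=\lceil3/\gamma\rceil$ and $G=\{1/k,2/k,\dots,1\}$. Let $\mathcal T$ be the set of all cuts of all rankings in $R$. For a predictor $h:\mathcal X\to G$, define
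$$L(h)=\sum_{v\in G}\ \sup_{t\in\mathcal T}\ \mathbf E\big[\mathbf 1[h(x)=v]\cdot t(x)\cdot(v-y)\big],\tag{1}$$
and define $\hat L(h)$ in the same way using $\hat{\mathbf E}$. Let $H$ be the set of $G$-valued predictors that are consistent with some ranking in $R$.

**The algorithm.** Find $\hat h\in H$ minimizing $\hat L$, and return a ranking in $R$ with which $\hat h$ is consistent.

For the analysis, fix $r^*\in R$ and $p\in\mathcal P(r^*)$ with $\|p-p^*\|_1\le\varepsilon$.

**Lemma III.2.** *Every $h:\mathcal X\to G$ satisfies*
$$L(h)\le\|h-p^*\|_1\le L(h)+2\varepsilon.$$

*Proof.* Conditioning on $x$ lets us replace $y$ by $p^*(x)$ in (1). The first inequality then follows from $|t|=1$.

For the second, let $t_v\in\mathcal T$ be the cut of $r^*$ that equals $+1$ exactly on $\{p\le v\}$. Then $|v-p|=t_v\cdot(v-p)$, so at every point
$$|v-p^*|\ \le\ t_v\cdot(v-p)+|p-p^*|\ \le\ t_v\cdot(v-p^*)+2|p-p^*|.$$
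Multiply by $\mathbf 1[h=v]$, take expectations, and sum over $v$. ☐

*Proof of Theorem III.1.* **Estimation.** The numbers $L(h)$ and $\hat L(h)$ are the suprema, over tuples $(t_v)_{v\in G}$ of cuts in $\mathcal T$, of the true and empirical means of
$$f(x,y)=t_{h(x)}(x)\cdot(h(x)-y)\in[-1,1].$$
For $h\in H$, such an $f$ is specified by $2k$ cuts: the $k$ cuts $t_v$, and the $k$ cuts that describe the sets $\{h\le v\}$. These functions therefore have at most $(|R|(m+1))^{2k}$ restrictions to any $m$ points. By Fact II.3, with probability at least $1-\delta$,
$$\sup_{h\in H}|\hat L(h)-L(h)|\le5\sqrt{\frac{2k\ln(|R|(m+1))+\ln(2/\delta)}{m}}\le\frac1k,\tag{2}$$
where the last inequality holds for a large enough constant $c$.

**Accuracy.** Round $p$ up to the nearest point of $G$ to obtain $h^*$. Rounding is monotone, so $h^*\in H$. Also $\|h^*-p^*\|_1\le\varepsilon+1/k$. Hence
$$\|\hat h-p^*\|_1\ \le\ L(\hat h)+2\varepsilon\ \le\ L(h^*)+\frac2k+2\varepsilon\ \le\ 3\varepsilon+\frac3k\ \le\ 3\varepsilon+\gamma.$$
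The first and third inequalities use Lemma III.2. The second uses (2) and $\hat L(\hat h)\le\hat L(h^*)$. Thus $\hat h$ certifies that the returned ranking is $(3\varepsilon+\gamma)$-adjacent.

**Running time.** Fix $r\in R$, and sort the sample into its $n\le m$ classes of equal rank, from worst to best. On the sample, a $G$-valued member of $\mathcal P(r)$ is described by breakpoints $0=i_0\le\dots\le i_k=n$, where classes $i_{j-1}+1,\dots,i_j$ receive the value $j/k$. Every choice of breakpoints arises in this way: give $x\in\mathcal X$ the largest value assigned to a sample point ranked no better than $x$, or $1/k$ if there is none.

The term $v=j/k$ of $\hat L$ depends only on $i_{j-1}$ and $i_j$. Call it $w_j(i_{j-1},i_j)$. It is computed by trying the at most $|R|(m+1)$ restrictions of cuts to the sample. The minimum of $\hat L$ over all breakpoints is then $A_k(n)$, where
$$A_1(b)=w_1(0,b),\qquad A_j(b)=\min_{0\le a\le b}\big\{A_{j-1}(a)+w_j(a,b)\big\}.$$
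Since $k\le m$, doing this for every $r\in R$ and keeping the best takes time $\mathrm{poly}(|R|,m)$. ☐

## IV. THE REFLEXIVE NOTIONS ARE EQUIVALENT

We now turn to fairness. This section is independent of Section III. Collections contain only sets of positive probability, and we write $\mu(S)=\mathbf E[p^*(x)\mid x\in S]$.

### A. The evidence-based notions

**Definition IV.1** (Domination-compatibility and evidence-consistency [1])**.** *Fix a ranking $r$. A set $S$ $\gamma$-dominates a set $T$ if*
$$\mathbf{Pr}[r(x)<\tau\mid x\in S]+\gamma\ \ge\ \mathbf{Pr}[r(x)<\tau\mid x\in T]\quad\text{for all }\tau\in[0,1].$$
*For a collection of sets $\mathcal A$ and $\alpha\ge0$, the ranking is:*

- *$(\mathcal A,\alpha)$-domination-compatible if $\mu(T)\le\mu(S)+\gamma+\alpha$ whenever $S,T\in\mathcal A$, $\gamma\ge0$ and $S$ $\gamma$-dominates $T$;*
- *$(\mathcal A,\alpha)$-evidence-consistent if some $p\in\mathcal P(r)$, called a witness, satisfies $|\mathbf E[p(x)\mid x\in S]-\mu(S)|\le\alpha$ for all $S\in\mathcal A$.*

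**Definition IV.2** (Reflexive notions [1])**.** *Suppose $r$ takes $s<\infty$ values. Its quantiles are its level sets $\{r=\tau\}$. Let*
$$\mathcal C_r^\alpha=\big\{S\cap\{r=\tau\}\ :\ S\in\mathcal C\cup\{\mathcal X\},\ \ \mathbf{Pr}[r(x)=\tau\mid x\in S]\ge\alpha/s\big\}.$$
*The $(\mathcal C,\alpha)$-reflexive version of either notion is that notion with parameters $(\mathcal C_r^\alpha,\alpha)$.*

### B. One condition captures both notions

The relevant feature of $\mathcal C_r^\alpha$ is that $r$ is constant on each of its members $S$. Every $p\in\mathcal P(r)$ is then constant on $S$ as well. We denote these constants by $r(S)$ and $p(S)$.

**Lemma IV.3.** *Let $\beta\ge0$, and suppose $r$ is constant on each member of $\mathcal A$. Then $r$ is $(\mathcal A,2\beta)$-domination-compatible if and only if it is $(\mathcal A,\beta)$-evidence-consistent.*

*Proof.* Let $S,T\in\mathcal A$. If $r(S)\le r(T)$, then $S$ $0$-dominates $T$. Otherwise, the threshold $\tau=r(S)$ shows that $\gamma$-domination requires $\gamma\ge1$, and the resulting constraint holds automatically. So $(\mathcal A,2\beta)$-domination-compatibility says exactly that
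$$\mu(T)-\beta\le\mu(S)+\beta\qquad\text{whenever }r(S)\le r(T).\tag{3}$$

A witness $p$ gives (3), because $\mu(T)-\beta\le p(T)\le p(S)\le\mu(S)+\beta$.

Conversely, assume (3) and let
$$p(x)=\sup\Big(\{0\}\cup\{\mu(T)-\beta\ :\ T\in\mathcal A,\ r(T)\ge r(x)\}\Big).$$
This is a nonincreasing function of $r(x)$ with values in $[0,1]$, so $p\in\mathcal P(r)$. For $S\in\mathcal A$, the choice $T=S$ gives $p(S)\ge\mu(S)-\beta$, and (3) gives $p(S)\le\mu(S)+\beta$. ☐

**Theorem IV.4** (Restatement of Theorem 2)**.** *Let $\alpha\ge0$. Every $(\mathcal C,\alpha)$-reflexive-evidence-consistent ranking is $(\mathcal C,2\alpha)$-reflexive-domination-compatible. Every $(\mathcal C,\alpha)$-reflexive-domination-compatible ranking is $(\mathcal C,\alpha)$-reflexive-evidence-consistent, with a witness whose error on $\mathcal C_r^\alpha$ is at most $\alpha/2$.*

*Proof.* Apply Lemma IV.3 to $\mathcal A=\mathcal C_r^\alpha$. For the first claim, take $\beta=\alpha$ and note that $\mathcal C_r^{2\alpha}\subseteq\mathcal C_r^\alpha$. For the second, take $\beta=\alpha/2$. ☐

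The witness in the proof of [1, Theorem V.8] is the running minimum of $\mu$ over *all* quantiles. Its analysis needs every quantile to belong to $\mathcal C_r^\alpha$, which can fail.

**Example IV.5.** Let $0<\alpha<1$ and $\mathcal C=\{\mathcal X\}$. Let $r$ have two quantiles: a top quantile of positive mass below $\alpha/2$, where $p^*=0$, and a bottom quantile, where $p^*=1$. Only the bottom quantile belongs to $\mathcal C_r^\alpha$, so $r$ is $(\mathcal C,\alpha)$-reflexive-domination-compatible. The running minimum is identically $0$ and has error $1$ on that quantile. Lemma IV.3 instead gives the valid witness $p\equiv1-\alpha/2$.

### C. The link with multi-calibration

A predictor $p$ with $s$ values is *$(\mathcal C,\alpha)$-multi-calibrated*, in the form used in [1], if
$$|\mu(S\cap\{p=v\})-v|\le\alpha$$
whenever $S\in\mathcal C\cup\{\mathcal X\}$ and $\mathbf{Pr}[p(x)=v\mid x\in S]\ge\alpha/s$. Its *induced ranking* is $r^p(x)=\mathbf{Pr}_{x'}[p(x')>p(x)]$. Here we discard individuals of probability zero, so that $p$ is a strictly decreasing function of $r^p$.

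**Proposition IV.6** ([1, Theorem 3])**.** *If $p$ is $(\mathcal C,\alpha)$-multi-calibrated, then $r^p$ is $(\mathcal C,\alpha)$-reflexive-evidence-consistent. Conversely, let $p$ witness that $r$ is $(\mathcal C,\alpha)$-reflexive-evidence-consistent, and let $\eta\in(0,1]$. Then $p$ is pointwise within $\eta$ of a $(\mathcal C,\alpha+\eta)$-multi-calibrated member of $\mathcal P(r)$.*

*Proof.* If a predictor is a strictly decreasing function of a ranking, then its level sets are the quantiles of that ranking. For such a predictor, being multi-calibrated and being a reflexive witness are the same list of inequalities. This proves the first claim.

For the second, apply the same observation to $(1-\eta)p+\eta(1-r)$. This predictor is strictly decreasing in $r$ and pointwise within $\eta$ of $p$. Its error is therefore at most $\alpha+\eta$ on every member of $\mathcal C_r^{\alpha+\eta}\subseteq\mathcal C_r^\alpha$. ☐

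## REFERENCES

[1] C. Dwork, M. P. Kim, O. Reingold, G. N. Rothblum, and G. Yona, "Learning from outcomes: Evidence-based rankings," in *60th IEEE Symposium on Foundations of Computer Science (FOCS)*, 2019.

[2] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, vol. 13, no. 2, pp. 768–774, 1985.

[3] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[4] P. Gopalan, M. P. Kim, and O. Reingold, "Swap agnostic learning, or characterizing omniprediction via multicalibration," in *Advances in Neural Information Processing Systems*, 2023. arXiv:2302.06726.

[5] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *International Conference on Machine Learning*, 2018. arXiv:1711.08513.

[6] N. Collina, J. Lu, G. Noarov, and A. Roth, "The sample complexity of multicalibration," arXiv:2604.21923, 2026.

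[7] R. Bellman, "On the approximation of curves by line segments using dynamic programming," *Communications of the ACM*, vol. 4, no. 6, p. 284, 1961.

[8] V. A. Ubhaya, "Isotone optimization. I," *Journal of Approximation Theory*, vol. 12, pp. 146–159, 1974.

[9] Q. F. Stout, "$L_\infty$ isotonic regression for linear, multidimensional, and tree orders," arXiv:1507.02226, 2015.

[10] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, no. 2, pp. 264–280, 1971.

[11] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM: Probability and Statistics*, vol. 9, pp. 323–375, 2005.
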